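\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fN}{f_{\mathrm{BoN}}}
\newcommand{\fP}{f_{\mathrm{BoP}}}

\title{Inference-Time Reward Hacking\\ by the Second-Derivative Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a language model's outputs are selected by an imperfect proxy reward, their true reward often rises and then falls as selection becomes stronger. The main theorem of Khalaf et al.\ (2025) asserts that, for a broad class of selection mechanisms and every bounded non-negative true reward, this curve is monotone or has a unique interior extremum. That statement is false, so it cannot be proved at full strength. We give a counterexample with four responses and then a short proof of a corrected theorem. The correction recovers the conclusion for all the mechanisms named in the original result, namely Best-of-$n$ (BoN), Best-of-Poisson (BoP), and monotone exponential families, when the true reward is single-peaked or single-dipped in the proxy. The proof subtracts a chord from a convex function and applies the second-derivative test. It needs no variation-diminishing theorem and no integration by parts. We also show that the condition on the reward is necessary for a BoN guarantee that holds for every reference policy, and that the original conditions on the mechanism are insufficient even for a concave reward.
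\end{abstract}

\section{Introduction}\label{sec:intro}

Inference-time alignment draws several responses from a fixed model and uses a reward model to choose among them \cite{stiennon}. The reward model supplies a \emph{proxy} reward, while the user cares about a \emph{true} reward. As selection becomes more aggressive, the proxy keeps improving but the true reward may decline \cite{gao}. This is known as reward hacking.

Khalaf, Mayrink Verdun, Oesterling, Lakkaraju, and Calmon \cite{khalaf} propose to stop at the parameter where the expected true reward is stationary. Their justification is their Theorem~1, which says that this curve turns at most once whatever the true reward is. \textbf{That theorem does not hold as stated.} The BoN curves with several turning points recently constructed by Misra et al.\ \cite{misra} are already incompatible with it. Valid bounds for BoN, under conditions on the reward, have been derived from total positivity \cite{gui,misra}. We therefore ask:
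\begin{center}
\textbf{When does the true reward turn only once, and what is the simplest reason?}
\end{center}

\paragraph{Overview of main results.}
Let $f(\theta)=\E_\theta[r_t]$ be the expected true reward under an exponential family with statistic $T$ and natural parameter $\theta$. BoN is such a family, with $T$ the logarithm of the proxy quantile. At a stationary point of $f$, the centered reward $r_t-f(\theta)$ is orthogonal to both $1$ and $T$. Hence, for \emph{any} real $a$ and $b$,
\begin{equation}\label{eq:idea}
f''(\theta)=\E_\theta\bigl[(r_t-f(\theta))\,(T-a)(T-b)\bigr].
\end{equation}
A single-peaked reward exceeds its mean on an interval of values of $T$. If $a$ and $b$ are the ends of that interval, the integrand is nowhere positive. Every stationary point is then a strict local maximum, so there can be only one. BoP follows by using this fact twice, since the Poisson laws also form an exponential family.

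The paper makes three contributions.
\begin{itemize}
\item We refute the original statement and locate the error in its proof (Proposition~\ref{prop:false}).
\item We prove a corrected statement by elementary calculus (Theorem~\ref{thm:main}). It covers BoN, BoP, and exponential tilting, for continuous or discrete proxies (Corollaries~\ref{cor:exp} and~\ref{cor:bop}). The argument extends to rewards with several turns (Theorem~\ref{thm:turns}).
\item We show that neither of the two added hypotheses can be dropped, and identify exactly which rewards give BoN the guarantee for every reference policy (Propositions~\ref{prop:reward} and~\ref{prop:family}).
\end{itemize}
Preservation of unimodality is a classical subject. What we offer on the positive side is a short route to it; Section~\ref{sec:related} credits the earlier results and the ideas we use.

\section{The Shape of the True Reward Curve}\label{sec:shape}

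This section recalls the original statement, shows that it fails, and gives its replacement.

\paragraph{Notation and assumptions.}
We identify a response with its proxy score or quantile $x$ in a Borel set $\X\subset\R$. A mechanism is a family of positive probability densities $p_\theta$ on $\X$ with respect to a $\sigma$-finite measure $\nu$, indexed by an interval $\Theta$. True rewards $r_t:\X\to\R$ are always bounded and measurable. Write
\[
f(\theta)=\E_\theta[r_t],\qquad
\psi=\frac{\partial_\theta p_\theta}{p_\theta},\qquad
\chi=\frac{\partial_\theta^2 p_\theta}{p_\theta}.
\]
A reward is \emph{nonconstant} if it is not $\nu$-almost everywhere constant. A \emph{stationary point} is a zero of $f'$ in the interior of $\Theta$.

\begin{assumption}[Regularity]\label{ass:reg}
For every bounded reward, $f$ is continuous on $\Theta$ and can be differentiated twice under the integral sign in the interior: $f'=\E_\theta[r_t\psi]$ and $f''=\E_\theta[r_t\chi]$.
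\end{assumption}

This is automatic for exponential families (Appendix~\ref{app:exp}). For a uniform proxy $u\in(0,1)$, BoN has density $p_n(u)=nu^{n-1}$. As in \cite{khalaf}, we allow $n$ to be real.

\paragraph{The original statement.}
Theorem~1 of \cite{khalaf} amounts to the following.

\begin{claim}[Khalaf et al.]
Suppose that (i) $p_\theta(x)$ is strictly TP$_2$, meaning that $p_{\theta_2}/p_{\theta_1}$ is strictly increasing in $x$ for $\theta_1<\theta_2$, and (ii) $\psi$ is continuous and strictly increasing in $x$. Then, for every bounded $r_t\ge0$, the function $f$ is monotone or has exactly one interior extremum.
\end{claim}

\begin{prop}[Failure of the Claim]\label{prop:false}
BoN satisfies (i) and (ii). If $r_t$ is the indicator of $(0.8,0.9]\cup(0.99,1)$, then
\begin{equation}\label{eq:counter}
f(n)=0.9^n-0.8^n+1-0.99^n,
\qquad f(1)<f(8)>f(20)<f(100).
\end{equation}
More generally, under a uniform proxy, each of BoN, BoP, and exponential tilting has arbitrarily many interior local extrema for suitable rewards with values in $[0,1]$.
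\end{prop}

Equation~\eqref{eq:counter} is also the BoN curve of four responses that, in proxy order, have probabilities $(0.8,0.1,0.09,0.01)$ and true rewards $(0,1,0,1)$. The discrete version of the Claim \cite[Theorem~4]{khalaf} therefore fails too.

The proof in \cite{khalaf} writes $f'(\theta)=\int h_\theta\,p_\theta\,d\nu$ with $h_\theta=r_t\,\psi(\cdot,\theta)$, notes that $h_\theta$ changes sign at most once in $x$, and invokes Karlin's variation-diminishing theorem. That theorem concerns the transform of one fixed function $h$. It does not apply when $h$ varies with $\theta$.

\paragraph{The corrected statement.}
We add one condition on the reward and one on the mechanism.

\begin{defn}[Single-Peaked Reward]
A function $r$ is \emph{single-peaked} if $r(y)\ge\min\{r(x),r(z)\}$ whenever $x<y<z$. It is \emph{single-dipped} if $-r$ is single-peaked.
\end{defn}

Jumps, plateaus, and monotone functions are all allowed.

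\begin{thm}[Uniqueness of the Hacking Threshold]\label{thm:main}
Let Assumption~\ref{ass:reg} hold. Suppose that, at each interior $\theta$,
\begin{enumerate}
\item[(a)] $\psi$ is strictly increasing in $x$, and
\item[(b)] $\chi=\varphi_\theta(\psi)$ for some strictly convex $\varphi_\theta:\R\to\R$.
\end{enumerate}
If $r_t$ is nonconstant and single-peaked, then $f''<0$ at every stationary point. Consequently, either $f$ is strictly monotone, or it has a unique stationary point $\theta^\dagger$, increases strictly before $\theta^\dagger$, and decreases strictly after it. If $r_t$ is nonconstant and single-dipped, the same holds for $-f$.
\end{thm}

In an exponential family with its natural parameter, $\chi=\psi^2-\mathrm{Var}_\theta(T)$, so (b) holds automatically.

\begin{cor}[Exponential Families and BoN]\label{cor:exp}
Let $p_\theta(x)\propto h(x)e^{\eta(\theta)T(x)}$, with $T$ strictly monotone and $\eta$ continuous and strictly monotone. If $r_t$ is nonconstant and single-peaked, then $f$ is strictly monotone or increases strictly to a unique interior maximum and then decreases strictly. For a nonconstant single-dipped reward, the same holds for $-f$. This includes BoN and exponential tilting, both for a uniform proxy and for finitely many responses with distinct proxy scores.
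\end{cor}

Under these hypotheses, the four regimes listed in \cite{khalaf} are the only possibilities: improvement, decline, a rise followed by a fall (hacking), and a fall followed by a rise (grokking).

\section{Best-of-Poisson: One Theorem Applied Twice}\label{sec:bop}

BoP \cite{khalaf} runs BoN with $1+\mathrm{Poisson}(\mu)$ samples. Its true reward curve is
\begin{equation}\label{eq:mix}
\fP(\mu)=\sum_{j\ge0}\frac{e^{-\mu}\mu^j}{j!}\,\fN(j+1),\qquad \mu>0.
\end{equation}
We regard the BoN curve as a new reward on the sample space of the Poisson family. No computation with the BoP density is then needed.

\begin{cor}[Best-of-Poisson]\label{cor:bop}
The conclusion of Corollary~\ref{cor:exp} holds for BoP, in both the uniform and the discrete case.
\end{cor}

The same ideas handle less regular rewards. Say that $r_t$ has \emph{at most $k$ turns} if there are $x_1\le\dots\le x_k$ in $\X$ such that $r_t$ is monotone on each block $\X\cap[x_i,x_{i+1}]$, $0\le i\le k$, where $x_0=-\infty$ and $x_{k+1}=\infty$. Replacing the quadratic in \eqref{eq:idea} by a polynomial of higher degree, and using Rolle's theorem, gives the following.

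\begin{thm}[Rewards with Several Turns]\label{thm:turns}
Let $r_t$ be nonconstant with at most $k$ turns. Then $f$ has at most $k$ stationary points under BoN, under BoP, and under any exponential family with strictly monotone statistic in its natural parameter.
\end{thm}

\section{When hedging can rely on a single peak}\label{sec:sharp}

Proposition~\ref{prop:false} shows that some condition on the reward is needed. Ours is the exact condition for BoN if the guarantee is to hold for every reference policy.

\begin{prop}[The Reward Condition Is Necessary]\label{prop:reward}
Let $r_1,\dots,r_m$ be the true rewards of $m$ responses in strictly increasing proxy order. The following are equivalent.
\begin{enumerate}
\item For every reference policy with full support, the BoN curve on $[1,\infty)$ is monotone or has exactly one interior local extremum.
\item The sequence $r_1,\dots,r_m$ is single-peaked or single-dipped.
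\end{enumerate}
\end{prop}

Restricting to such rewards does not by itself repair the Claim. Without (b), even a concave reward can produce a curve of any smooth shape.

\begin{prop}[TP$_2$ Is Not Enough]\label{prop:family}
Let $\Theta=[-0.1,0.1]$, and let $s:\Theta\to\R$ be smooth with $|s|,|s'|\le0.1$. There is a family on $[-1,1]$ that satisfies (i), (ii), and Assumption~\ref{ass:reg}, and for which the reward $r_t(x)=1-x^2$ gives
\[
f(\theta)=\tfrac23+\tfrac4{45}\,s(\theta).
\]
\end{prop}

Taking $s(\theta)=\sin(K\theta)/(10K)$ with $K$ large gives arbitrarily many extrema.

\paragraph{Consequences for hedging.}
For BoN and BoP, the \texttt{HedgeTune} algorithm of \cite{khalaf} estimates a root of $f'$, where $r_t(u)$ is the true reward at proxy quantile $u$, averaged over prompts. If this average is nonconstant and single-peaked, any interior root is unique and is the global maximizer. The condition must be checked on the average: the reward in \eqref{eq:counter} is a sum of two single-peaked indicators. In that example the first peak has value about $0.34$, while $f(n)\to1$.

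\section{Related Work}\label{sec:related}

\textbf{Reward hacking and Best-of-$n$.}
Gao et al.\ \cite{gao} measured the rise and fall of the true reward. The framework studied here, including BoP and \texttt{HedgeTune}, is due to Khalaf et al.\ \cite{khalaf}. Their results on the KL divergence of BoP do not rely on the Claim. Yano et al.\ \cite{yano} explain the large-$n$ behavior of BoN through the tails of the score distributions.

The closest results are those of Gui et al.\ \cite{gui} and Misra et al.\ \cite{misra}. Gui et al.\ prove that the BoN curve has no more turns than the reward has as a function of the proxy quantile. In particular, they prove that BoN preserves single-peakedness. Misra et al.\ obtain a bound that can be tighter, using sign changes of a tail covariance. They also construct BoN curves with any number of turns \cite[Proposition~3.6]{misra}, so that phenomenon is theirs. Our proof of Proposition~\ref{prop:reward} separates scales much as their construction does.

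Both upper bounds are proved by writing the increments of the BoN curve as an integral against a new kernel and applying variation diminishing to that kernel. For a single turn, the last step could be replaced by an elementary single-crossing argument. Our proof also removes the first step. It works directly with the reward, so there is no Stieltjes measure to introduce and no new kernel to derive and check for each mechanism.

\textbf{Preservation of unimodality.}
The general theory goes back to Karlin \cite{karlin}; see also \cite{bjm,kvz}. It associates unimodality with total positivity of order three, of which (b) is an infinitesimal form. Chade and Swinkels \cite{chade} study quasi-concavity of expected payoffs through a no-upward-crossing condition on the distribution function, and they treat exponential families. We do not claim the shape conclusions as new. Subtracting a chord to match a sign pattern is a classical device, associated with Karlin and Novikoff \cite{kn}. Proving uniqueness by showing that every stationary point is a strict maximum is also standard. The induction in Lemma~\ref{lem:rolle} goes back to P\'olya \cite{polya}. None of these works is invoked in our proofs.

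\section{Conclusion}

Monotone likelihood ratios do not force the true reward curve to turn only once. For BoN, BoP, and exponential tilting, the curve does turn at most once when the true reward is single-peaked or single-dipped in the proxy, and the second-derivative test proves it. Hedging by root-finding is thus justified by a single-peaked relation between proxy and true reward, which has to be checked for the reward model at hand.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Overview}
\begin{itemize}
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}.
\item Appendix~\ref{app:bop} proves Corollary~\ref{cor:bop} and the extension to several turns.
\item Appendix~\ref{app:counter} proves Propositions~\ref{prop:false}--\ref{prop:family}.
\end{itemize}

\section{The Shape of the True Reward Curve}\label{app:main}

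\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $r_t$ by $-r_t$ if needed, assume that it is single-peaked. Fix a stationary point $\theta$, and put $g=r_t-f(\theta)$ and $\varphi=\varphi_\theta$. Subtracting a constant from the reward does not change the derivatives of $f$. So $\E_\theta[g]=\E_\theta[g\psi]=0$, and for every affine function $\ell$,
\begin{equation}\label{eq:orth}
\E_\theta[g\,\ell(\psi)]=0,
\qquad
f''(\theta)=\E_\theta\bigl[g\cdot(\varphi-\ell)(\psi)\bigr].
\end{equation}

The set $\{g>0\}$ is nonempty, because $g$ is nonconstant with mean zero. Let $a$ and $b$ be the infimum and supremum of $\psi$ on this set. Since $g$ is single-peaked and $\psi$ is increasing,
\[
g>0\ \text{ where } a<\psi<b,\qquad g\le0\ \text{ where } \psi<a \text{ or } \psi>b.
\]
The event $D=\{g\ne0,\ \psi\notin\{a,b\}\}$ has positive probability. Otherwise $g$ would vanish almost surely outside at most two points. It agrees at those points with some $\ell(\psi)$, and \eqref{eq:orth} would give $\E_\theta[g^2]=0$. It follows that $a$ and $b$ are finite. If they were not, one of $g\cdot(\psi-a)$, $g\cdot(b-\psi)$, or $g$ would be non-negative everywhere and positive on $D$, contrary to \eqref{eq:orth}.

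Let $\ell$ be the line that agrees with $\varphi$ at $a$ and $b$, or a supporting line at $a$ if $a=b$. By strict convexity, $\varphi-\ell$ is negative on $(a,b)$ and positive outside $[a,b]$. Thus $g\cdot(\varphi-\ell)(\psi)$ is non-positive everywhere and negative on $D$. By \eqref{eq:orth}, $f''(\theta)<0$.

Every stationary point is therefore a strict local maximum. If there were two, the minimum of $f$ between them would be a stationary point that is not a strict local maximum. So the continuous function $f'$ either has no zero, or has exactly one, at which it passes from positive to negative.
\end{proof}

\subsection{Exponential Families: Uniform and Discrete Cases}\label{app:exp}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Changing the signs of both $\eta$ and $T$ if needed, take $T$ increasing. A continuous, strictly monotone change of parameter preserves the conclusion, so we may assume $p_\theta=h\,e^{\theta T-A(\theta)}$.

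For $\alpha\le\theta\le\beta$ in $\Theta$, we have $e^{\theta T}\le e^{\alpha T}+e^{\beta T}$. For $\theta$ in a compact subset of $(\alpha,\beta)$, each $|T|^je^{\theta T}$ is at most a constant times the same sum. Dominated convergence gives Assumption~\ref{ass:reg}, with derivatives of all orders. Now
\[
\psi=T-A'(\theta),\qquad \chi=\psi^2-A''(\theta),
\]
so Theorem~\ref{thm:main} applies.

Exponential tilting is the case $T(x)=x$. BoN with a uniform proxy is the case $T(u)=\log u$, since $nu^{n-1}=u^{-1}e^{n\log u+\log n}$ for $n>0$.

For discrete BoN, list the responses in proxy order, with true rewards $r_i$ and cumulative probabilities $0=F_0<\dots<F_m=1$. Generate response $i$ when a uniform variable falls in $(F_{i-1},F_i]$. The largest of $n$ uniform variables then generates the selected response. Hence $f$ is the uniform-proxy curve of the step function equal to $r_i$ on $(F_{i-1},F_i]$. This step function is single-peaked, is single-dipped, or has at most $k$ turns whenever the sequence $(r_i)$ has that property.
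\end{proof}

\section{Best-of-Poisson and Several Turns}\label{app:bop}

\subsection{One Turn}

\begin{proof}[Proof of Corollary~\ref{cor:bop}]
Again assume that $r_t$ is single-peaked. By Corollary~\ref{cor:exp}, the bounded sequence $j\mapsto\fN(j+1)$ is single-peaked. It takes each value at most twice, so it is nonconstant. The Poisson laws form an exponential family with $T(j)=j$ and $\eta(\mu)=\log\mu$. Apply Corollary~\ref{cor:exp} to \eqref{eq:mix}.
\end{proof}

\subsection{Several Turns}

This subsection is needed only for Theorem~\ref{thm:turns}. A linear combination is \emph{nontrivial} if its coefficients are not all zero.

\begin{lem}[P\'olya]\label{lem:rolle}
Let $u_1,\dots,u_d$ be smooth on an open interval. Suppose that, for each $j\le d$, no nontrivial combination of $u_1,\dots,u_j$ has a zero of order at least $j$. Then every nontrivial combination of $u_1,\dots,u_d$ has at most $d-1$ zeros.
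\end{lem}

\begin{proof}
The function $u_1$ has no zeros, which settles $d=1$. For $d>1$, put $v_i=(u_{i+1}/u_1)'$. If $\sum_{i\le j}c_iv_i$ has a zero of order at least $j$, then $\sum_{i\le j}c_iu_{i+1}-cu_1$ has one of order at least $j+1$ for a suitable constant $c$. So $v_1,\dots,v_{d-1}$ satisfy the hypothesis. A nontrivial combination of the $u_i$ with $d$ zeros must involve some $u_i$ with $i>1$. Dividing it by $u_1$ and applying Rolle's theorem gives a nontrivial combination of the $v_i$ with $d-1$ zeros, which is impossible by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turns}]
Consider first $p_\theta=h\,e^{\theta T-A(\theta)}$ with $T$ increasing. For $0\le i\le k$, let $\rho_i$ equal $r_t$ on the $i$th block, extended to the left and right by its values at the ends of the block. Then $\sum_i\rho_i-r_t$ is constant. Choose $s_1,\dots,s_d$ among the $\rho_i$ to form a basis of their span modulo almost everywhere constant functions, and put $u_i(\theta)=\frac{d}{d\theta}\E_\theta[s_i]$. Then $d\le k+1$, and $f'$ is a nontrivial combination of the $u_i$. It remains to check the hypothesis of Lemma~\ref{lem:rolle}.

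Suppose that a nontrivial combination of $u_1,\dots,u_j$ has a zero of order at least $j$ at $\theta$. Let $s$ be the same combination of $s_1,\dots,s_j$, and put $g=s-\E_\theta[s]$. The function
\[
\tau\mapsto e^{A(\tau)}\E_\tau[g]=\int g\,h\,e^{\tau T}\,d\nu
\]
has a zero of order at least $j+1$ at $\theta$. Hence $\E_\theta[gP(T)]=0$ for every polynomial $P$ of degree at most $j$.

The function $g$ is monotone on $j$ blocks and constant on the others, and consecutive blocks share an endpoint. So $g$ changes sign at most $j$ times. Placing one root at each sign change gives a nonzero polynomial $P$ of degree at most $j$ with $gP(T)\ge0$. This product has mean zero, so $g$ vanishes almost surely outside at most $j$ points. At those points $g$ agrees with a polynomial in $T$ of degree at most $j$, whence $\E_\theta[g^2]=0$. This contradicts the choice of the $s_i$.

This proves the theorem for exponential families, and hence for BoN. The bounded sequence $\fN(1),\fN(2),\dots$ is then nonconstant, and its nonzero increments change sign at most $k$ times, both by the mean value theorem. So it has at most $k$ turns. Applying the result to the Poisson family in \eqref{eq:mix}, with natural parameter $\log\mu$, proves it for BoP.
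\end{proof}

\section{Counterexamples and Necessity}\label{app:counter}

For the families below, (ii) implies (i), because $\log(p_{\theta_2}/p_{\theta_1})=\int_{\theta_1}^{\theta_2}\psi\,d\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The BoN score $1/n+\log u$ is continuous and strictly increasing on $(0,1)$. In the discrete case, the score of response $i$ is the $p_n$-average of this function over $(F_{i-1},F_i]$, which is strictly increasing in $i$. Integrating $nu^{n-1}$ gives the formula in \eqref{eq:counter}. To three decimal places,
\[
f(1)=0.110,\qquad f(8)=0.340,\qquad f(20)=0.292,\qquad f(100)=0.634.
\]
So $f$ has a local maximum in $(1,20)$ and a local minimum, of smaller value, in $(8,100)$.

The Claim also fails if ``extremum'' is read as ``global extremum'' on $[1,\infty)$. There is no global maximum, since $f<1$ and $f\to1$. The only global minimum is at $n=1$. Indeed, for $n\ge12$ we have $f(n)>1-0.99^{12}>0.11$. On $[1,12]$, the function $0.9^n-0.8^n$ first increases and then decreases, and it is at least $0.1$ at both ends. Since $1-0.99^n>0.01$ for $n>1$, we get $f>0.11$ on $(1,12]$ as well.

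For the last assertion, fix $\theta_1<\dots<\theta_m$. For each of the three mechanisms, $p_{\theta_1},\dots,p_{\theta_m}$ are linearly independent. This follows from the independence of distinct exponentials, applied to the distribution functions $e^{n\log u}$ and $ue^{\mu(u-1)}$ of BoN and BoP, and to the tilted densities, which are proportional to $e^{\lambda u}$. Hence the linear map $r\mapsto(\E_{\theta_i}[r])_{i\le m}$ sends the bounded functions onto $\R^m$. To see this, let $c$ be orthogonal to its range and take $r=\operatorname{sign}\sum_ic_ip_{\theta_i}$, which forces $c=0$. Choose $r$ with $\E_{\theta_i}[r]=(-1)^i$ and rescale it affinely into $[0,1]$. The resulting curve has at least $m-2$ interior local extrema.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reward}]
Statement 2 implies statement 1 by Corollary~\ref{cor:exp}, the constant case being trivial. For the converse, take $K>1$ and set
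\[
F_0=0,\qquad F_i=\exp(-K^{-2i-1})\ \ (1\le i<m),\qquad F_m=1,\qquad n_j=K^{2j}\ \ (1\le j\le m).
\]
These $F_i$ define a policy with full support. As $K\to\infty$, $F_i^{n_j}$ tends to $1$ if $i\ge j$ and to $0$ if $i<j$. Therefore
\[
f(n_j)=\sum_i r_i\bigl(F_i^{n_j}-F_{i-1}^{n_j}\bigr)\longrightarrow r_j .
\]
If statement 2 fails, $(r_j)$ has one triple whose middle term is strictly the largest and another whose middle term is strictly the smallest. For large $K$, so does $(f(n_j))$. Then $f$ is not monotone and has both an interior local maximum and an interior local minimum. They are distinct points, because $f$ is analytic and nonconstant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Let $\nu$ be the uniform probability measure on $[-1,1]$, and put
\[
q(x)=\tfrac13-x^2,\qquad p_\theta(x)=1+\theta x+s(\theta)q(x).
\]
Under $\nu$, the functions $x$, $q$, and $xq$ have mean zero, and $q^2$ has mean $4/45$. Since $p_\theta\ge0.8$, this is a smooth family of positive densities on a compact set, and Assumption~\ref{ass:reg} holds. As $r_t=\tfrac23+q$, we get $f=\tfrac23+\tfrac4{45}s$. Finally, $\psi=(x+s'q)/p_\theta$ satisfies
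\[
p_\theta^2\,\partial_x\psi=(1-2s'x)\,p_\theta-(x+s'q)(\theta-2sx)\ \ge\ 0.8\cdot0.8-1.1\cdot0.3>0,
\]
which gives (ii).
\end{proof}

\end{document}
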